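\documentclass[a4paper,11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\nn}{\mathbf{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Loss}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{Maximum likelihood as a special case of Point Process Learning, and locality of the weights for planar finite-range Gibbs processes}
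\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point Process Learning (PPL) fits a Gibbs model by splitting a point pattern at random and predicting one part from the other. \citet{jc} identified Takacs-Fiksel estimation as its leave-one-out limit. Away from that limit the predictor involves a weight function, given by a conditional expectation which they found intractable.
We first show that the log-likelihood of a locally stable model is exactly the integral, over the retention probability, of a PPL score with the true weights.
Our main result is that in the plane the weighted predictor is local, for every locally stable finite-range model, at every activity and every retention probability in $(0,1)$. In a square of side $L$, any boundary condition, even one chosen after seeing the data, changes it by $O((\log\log L)^{-1/2})$ in spatially averaged mean square. No stationarity, uniqueness or mixing is assumed.
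For such planar models it follows that the predictor can be simulated to any fixed accuracy with a number of steps linear in the area and that, under continuity and identifiability conditions, PPL with locally computed weights is consistent from a single split. For stationary planar processes it also follows that random pinning never makes the overlap jump. In arbitrary dimension we obtain locality on average over the retention probability, and at each retention probability for attractive models.
\end{abstract}

\section{Introduction}

Point Process Learning (PPL), due to \citet{cmb}, fits point process models by cross-validation. Each point of a pattern $X$ goes to a validation set $X^V$ with probability $p$, and otherwise to a training set $X^T$. If $X$ has Papangelou conditional intensity $\lambda$, the correct predictor of $X^V$ is
\begin{equation}\label{e:weight}
V(u)\lambda(u|X^T)=p\,\E[\lambda(u|X)\mid X^T],
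\end{equation}
where $V$ is called the PPL-weight. \citet{jc} showed that Takacs-Fiksel estimation, and hence pseudolikelihood, is a leave-one-out limit of PPL. They left two problems open. One is how to choose $p$ and the test function. The other is how to compute $V$, which their simulations replace by a spatial constant.

The second problem is a question about phase transitions. Given $X^T$, the validation set is a Gibbs process in the random environment formed by the training points, with activity reduced by the factor $p$. Its correlations can be controlled under subcriticality or spectral gap conditions; see \citet{hos} and \citet{gobel} for recent results of this kind. Such conditions are not available for strongly interacting patterns, which is where an improvement on pseudolikelihood is most wanted. There it is not clear that \eqref{e:weight} is determined, even approximately, by the nearby training points. Indeed, thinning can destroy the Markov property \citep{blm}.

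In this paper we address both problems. Theorem \ref{thm:ML} states that the log-likelihood of a locally stable model is the integral over $p$ of a PPL score with the exact weights. Thus maximum likelihood is a special case of PPL, and pseudolikelihood is the value of the integrand at one endpoint. The identity also limits how much a boundary condition can influence \eqref{e:weight} in a finite-range model. This gives locality on average over $p$ in every dimension (Theorem \ref{thm:avg}).

An average over $p$ leaves room for exceptional values, which may depend on the unknown law of $X$. These are not just an artefact of the proof. Conditioning on $X^T$ is known in physics as random pinning, and \citet{cb} predicted that in three dimensions it causes an ideal glass transition at a critical fraction of pinned points. Our main result, Theorem \ref{thm:main}, says that in the plane there are no exceptional values. It covers every locally stable finite-range model, including hard-core, Strauss and Geyer saturation processes at all activities, and it is uniform over boundary conditions. We use it to estimate the weights (Theorem \ref{thm:BD}) and the parameters (Theorem \ref{thm:cons}). For stationary planar processes it shows that $X^V$ has a trivial tail given $X^T$, and that the overlap is continuous in $p$ (Corollary \ref{cor:tail}).

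Several ideas come from other settings. Theorem \ref{thm:ML} is a point process counterpart of identities in \citet{uria} and \citet{fh}, and of the relation between entropy and estimation in the Poisson channel \citep{aw12}. Theorem \ref{thm:avg} follows the pinning argument of \citet{mon} and \citet{am}. The latter obtain optimality of local estimators on amenable graphs for almost every amount of side information. The passage to every $p$ uses the two-dimensional mechanism of \citet{im} and \citet{aw}, in a quantitative form related to \citet{chat} and \citet{dhp}. For general non-monotone systems, that literature bounds the boundary's effect on a spatial average, in which effects of opposite sign may cancel. We bound the spatial average of the squared effect. This is possible because our environment is sampled from the model itself. Finally, Corollary \ref{cor:tail} is a point process analogue of the conditional mixing property which \citet{rvh} conjectured for directly observed lattice fields and proved under monotonicity.

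Section \ref{s:prel} fixes the notation, and Section \ref{s:ML} gives the likelihood identity. Section \ref{s:local} contains the locality results, Section \ref{s:est} applies them to estimation, and Section \ref{s:disc} discusses what remains open. All proofs are in Appendix \ref{s:proofs}.

\section{Preliminaries}\label{s:prel}

Let $\nn$ be the space of locally finite subsets of $\R^d$, and $\nn_B$ the space of those contained in $B$. We write $b(u,r)$ for a closed ball, $|B|$ for volume, $\#\x$ for cardinality and $\x\cup u$ for $\x\cup\{u\}$. For a bounded Borel set $B$, put
\[
\int_{\nn_B}F(\z)\,\de\z=\sum_{k\geq0}\frac1{k!}\int_{B^k}F(\{z_1,\dots,z_k\})\,\de z_1\cdots\de z_k,
\qquad
\|g\|_B^2=\frac1{|B|}\int_Bg(u)^2\,\de u .
\]
Relative entropy is denoted by $\KL$.

\subsection{Distributional characteristics}

Throughout, $\lambda$ is a measurable conditional intensity, so that $\lambda(u|\x)\lambda(v|\x\cup u)=\lambda(v|\x)\lambda(u|\x\cup v)$ for distinct $u,v\notin\x$. We assume local stability and finite range: for some $K,R\in(0,\infty)$,
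\begin{equation}\label{e:A}\tag{A}
0\leq\lambda\leq K,\qquad \lambda(u|\x)=\lambda(u|\x\cap b(u,R)).
\end{equation}
The size of $K$ is unrestricted, and $\lambda$ need not be translation invariant. For $\z=\{z_1,\dots,z_k\}$, let $\lambda(\z|\y)=\prod_j\lambda(z_j|\y\cup\{z_1,\dots,z_{j-1}\})$, which does not depend on the ordering. For bounded $B$, $p\in[0,1]$ and $\y\in\nn$, define
\[
Z_{B,p}(\y)=\int_{\nn_B}p^{\#\z}\lambda(\z|\y)\,\de\z\in[1,\e^{K|B|}],
\qquad
\pi_{B,p}(\de\z|\y)=\frac{p^{\#\z}\lambda(\z|\y)}{Z_{B,p}(\y)}\,\de\z .
\]
The fixed configuration $\y$ may have points both inside and outside $B$.

\begin{definition}
A point process $X$ is \emph{Gibbs in $B$} if the conditional law of $X\cap B$ given $X\setminus B$ is $\pi_{B,1}(\cdot|X\setminus B)$. The law of $X\setminus B$ is arbitrary.
\end{definition}

Such a process is also Gibbs in every subset of $B$. A process on $\R^d$ which satisfies the Georgii-Nguyen-Zessin (GNZ) formula with $\lambda$ is Gibbs in every bounded set \citep{nz}. The finite Gibbs process on a window $W$ is the case $X\setminus W=\emptyset$. If $X$ is Gibbs in $B$, its product densities of order $k$ in $B$ are at most $K^k$, and hence
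\begin{equation}\label{e:mom}
\E(1+a)^{\#(X\cap B)}\leq\e^{aK|B|},\qquad a\geq0 .
\end{equation}

By a \emph{locally stable exponential family} we mean conditional intensities $\lambda_\theta(u|\x)=\lambda_{\theta_0}(u|\x)\e^{(\theta-\theta_0)\cdot\tau(u,\x)}$ which satisfy \eqref{e:A}, with common $K$ and $R$, for $\theta$ in an open set containing $\theta_0$.

\subsection{Cross-validation and PPL-weights}

Fix a retention probability $p\in(0,1)$ and put $q=1-p$. Split $X$ into $X^V$ and $X^T$ by independent marking, and define the \emph{predictive intensity}
\[
\zeta_p(u)=\E[\lambda(u|X)\mid X^T].
\]
The weight enters PPL through the predictor $V(u)\lambda(u|X^T)=p\zeta_p(u)$, so we state our results for $\zeta_p$. The prediction error on $W$ with test function $h$ is
\[
\I_p^h=\sum_{v\in X^V\cap W}h(v;X^T)-p\int_Wh(u;X^T)\zeta_p(u)\,\de u .
\]
The counterpart of $\zeta_p$ in a bounded set $B$ is
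\begin{equation}\label{e:zeta}
\zeta_{B,p}(u|\y)=\int\lambda(u|\y\cup\z)\,\pi_{B,p}(\de\z|\y)
=\lambda(u|\y)\frac{Z_{B,p}(\y\cup u)}{Z_{B,p}(\y)} .
\end{equation}
We extend it to $\zeta_{B,p}(\w|\y)$ by the same product as for $\lambda$. The product telescopes, and shows that $\pi_{B,p}(\cdot|\y)$ has product densities $p^{\#\w}\zeta_{B,p}(\w|\y)$. Finally, put
\[
B^\circ=\{u:b(u,R)\subseteq B\},\quad \partial B=B\setminus B^\circ,\quad
Y_B=X^T\cup(X\setminus B),\quad \F_B=\sigma(X^T,X\setminus B).
\]
A cube of side $\ell$ has $|\partial B|\leq2dR\ell^{d-1}$.

\begin{lemma}\label{lem:basic}
Let $X$ be Gibbs in $B$.
\begin{enumerate}[(i)]
\item Given $\F_B$, the law of $X^V\cap B$ is $\pi_{B,p}(\cdot|Y_B)$. In particular,
\[
\zeta_p^B(u):=\E[\lambda(u|X)\mid\F_B]=\zeta_{B,p}(u|Y_B).
\]
\item Given $X\setminus B=\omega$, the process $X^T\cap B$ has conditional intensity $q\zeta_{B,p}(u|\y\cup\omega)$.
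\item If $\y\cap B=\y'\cap B$, then the marginals on $B^\circ$ of $\pi_{B,p}(\cdot|\y)$ and $\pi_{B,p}(\cdot|\y')$ are within a factor $\e^{2K|\partial B|}$ of each other.
\end{enumerate}
\end{lemma}

Since $\zeta_p(u)=\E[\zeta_p^B(u)\mid X^T]$, every bounded predictor $g$ which is a function of $X^T$ satisfies
\begin{equation}\label{e:pyth}
\E\|\zeta_p^B-g\|_B^2=\E\|\zeta_p^B-\zeta_p\|_B^2+\E\|\zeta_p-g\|_B^2 .
\end{equation}

\section{Maximum likelihood estimation as a special case of PPL}\label{s:ML}

The finite Gibbs process on $W$ has Janossy density $f(\x)=\lambda(\x|\emptyset)/Z_{W,1}(\emptyset)$ and predictive intensity $\zeta_{W,p}(\cdot|X^T)$. For a fixed pattern $\x$, define the logarithmic PPL score
\[
\mathcal S_p(\x)=\E_p\bigg[\frac1p\sum_{v\in\x^V}\log\zeta_{W,p}(v|\x^T)-\int_W\zeta_{W,p}(u|\x^T)\,\de u\bigg],
\]
where $\E_p$ averages over the split of $\x$.

\begin{theorem}\label{thm:ML}
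If $f(\x)>0$, then
\[
\log f(\x)=\int_0^1\mathcal S_p(\x)\,\de p ,
\]
and $\mathcal S_p(\x)$ tends to the log-pseudolikelihood as $p\to0$. In a locally stable exponential family,
\[
\nabla_\theta\log f_\theta(\x)=\int_0^1\E_p\big[\I_p^{h_p}\big]\,\de p,
\qquad h_p=p^{-1}\nabla_\theta\log\zeta_{\theta,W,p},
\]
where $h_p=0$ wherever $\zeta_{\theta,W,p}=0$.
\end{theorem}

The proof does not use the finite range. The theorem specifies a complete choice of hyperparameters. In each round of Monte-Carlo cross-validation, draw $p$ uniformly and use the test function $h_p$ with the exact weight. As the number of rounds grows, the mean prediction error, on which the loss $\Loss_3$ of \citet{jc} is based, converges to the likelihood score.

\section{Locality of PPL-weights}\label{s:local}

Unless stated otherwise, $C$ denotes a constant depending only on $d$, $K$, $R$ and $p$, which may change from line to line. We write $\eps(\ell)=(\log\log\ell)^{-1/2}$ for $\ell\geq3$. Expectations of suprema are outer expectations.

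\subsection{Averaging over the retention probability}

For a cube $B$, define the free-boundary predictor by $\zeta_p^\circ(u)=\zeta_{B^\circ,p}(u|X^T\cap B^\circ)$ on $B^\circ$ and $\zeta_p^\circ(u)=K$ on $\partial B$.

\begin{theorem}\label{thm:avg}
Assume \eqref{e:A}, and let $X$ be Gibbs in a cube $B\subseteq\R^d$ of side $\ell$. Then
\[
\int_0^1\E\|\zeta_p^B-\zeta_p^\circ\|_B^2\,\de p\leq\frac{4dK^2R}{\ell}.
\]
\end{theorem}

By \eqref{e:pyth}, the same bound holds for the distance from the true $\zeta_p$ to either $\zeta_p^\circ$ or $\zeta_p^B$.

\subsection{Planar processes}

We come to the main result. For a boundary condition $\omega\in\nn_{W^c}$, write
\[
\zeta_p^\omega(u)=\zeta_{W,p}\big(u\,\big|\,(X^T\cap W)\cup\omega\big).
\]
Let $\Pi$ be the conditional law of $X^V\cap W^\circ$ given $X^T$. For any probability measure $Q$ on $\nn_{W^\circ}$, regarded as an approximation of $\Pi$, put $\zeta^Q(u)=\int\lambda(u|X^T\cup\z)\,Q(\de\z)$.

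\begin{theorem}\label{thm:main}
Assume \eqref{e:A}, and let $d=2$ and $p\in(0,1)$. Let $X$ be Gibbs in a square $W$ of side $L\geq3$.
\begin{enumerate}[(a)]
\item We have
\[
\E\sup_{\omega}\|\zeta_p^\omega-\zeta_p\|_W^2\leq\frac{C}{\sqrt{\log\log L}} .
\]
\item For each $\ell\in[3,\sqrt L]$ there is a function $\Xi\geq0$ of $X^T$, with $\E\Xi\leq C\eps(\ell)$, such that almost surely, for all $Q$,
\[
\|\zeta^Q-\zeta_p\|_W^2\leq\Xi+C\ell\sqrt{\KL(Q|\Pi)/|W|}.
\]
\end{enumerate}
\end{theorem}

Part (a) with $\omega=\emptyset$ says that the weights can be computed square by square from the training points alone. This remains true when the model has several phases, and one need not know which of them produced the data. Part (b) says that every approximation of $\Pi$ with small relative entropy per unit area gives nearly the right predictor. One example is the use of an estimated parameter.

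\begin{cor}\label{cor:par}
In the setting of Theorem \ref{thm:main}, let $\lambda=\lambda_{\theta_0}$ belong to a locally stable exponential family, and let $\zeta^\omega_{\theta,p}$ be computed from $\lambda_\theta$. For all sufficiently small $\delta>0$,
\[
\E\sup_{|\theta-\theta_0|\leq\delta}\sup_\omega\|\zeta^\omega_{\theta,p}-\zeta_p\|_W^2\leq C\eps(\min\{L,1/\delta\}),
\]
where $C$ may also depend on the family and on $\theta_0$.
\end{cor}

For stationary processes we obtain statements in infinite volume. Let $B_n=[-n,n]^d$.

\begin{cor}\label{cor:tail}
Let $\lambda$ be translation invariant and satisfy \eqref{e:A}, and let $X$ be a stationary process with conditional intensity $\lambda$. If $d=2$, then for every $p\in(0,1)$,
\begin{equation}\label{e:tail}
\bigcap_{n\geq1}\sigma(X^T,X\setminus B_n)=\sigma(X^T)\quad\text{up to null sets},
\end{equation}
and $p\mapsto\E\zeta_p(0)^2$ is continuous on $(0,1)$. In any dimension, \eqref{e:tail} holds for all but countably many $p$.
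\end{cor}

If two validation sets are drawn independently given $X^T$, then $p^2\E\zeta_p(0)^2$ is their cross product density at lag zero. This is the overlap, and a jump in it marks the random pinning transition. Corollary \ref{cor:tail} rules out such a jump for hard disks at every activity.

\subsection{Attractive processes}

Recall that $\lambda$ is attractive if $\lambda(u|\x)$ increases with $\x$. Then the dimension plays no role.

\begin{prop}\label{prop:attr}
Let $\lambda$ be attractive and satisfy \eqref{e:A}, let $p\in(0,1)$, and let $X$ be Gibbs in a cube $W\subseteq\R^d$ of side $L\geq1$. Then $\E\sup_\omega\|\zeta_p^\omega-\zeta_p\|_W^2\leq CL^{-1/2}$.
\end{prop}

This covers the attractive area-interaction process. It does not cover Geyer saturation processes, which need not be attractive even when $\gamma>1$ \citep[Lemma 3]{jc}.

\section{Estimation of PPL-weights and of parameters}\label{s:est}

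\subsection{Estimation of PPL-weights}

Let $X$ be the finite Gibbs process on a cube $W$. The observed validation set is an exact draw from $\pi_{W,p}(\cdot|X^T)$, so a sampler can start from it. Let $(N_r)_{r\geq0}$ be the spatial birth-and-death process on $W$ with $N_0=X^V$, birth rate $p\lambda(u|X^T\cup N_r)$ and unit death rate. Given $X^T$, it is stationary and reversible \citep{preston}. Define
\[
\widehat\zeta_{p,s}(u)=\frac1s\int_0^s\lambda(u|X^T\cup N_r)\,\de r .
\]
The expected number of births and deaths is at most $2K|W|s$. By stationarity, prediction errors computed with $\widehat\zeta_{p,s}$ have mean zero under the true model, for every $s$ and every bounded test function.

\begin{theorem}\label{thm:BD}
Assume \eqref{e:A} and let $s\geq21$. If $d=2$, then for every $p\in(0,1)$,
\[
\E\|\widehat\zeta_{p,s}-\zeta_p\|_W^2\leq C\eps(\log s).
\]
In any dimension, $\int_0^1\E\|\widehat\zeta_{p,s}-\zeta_p\|_W^2\,\de p\leq C(\log s)^{-1/d}$, with $C=C(d,K,R)$.
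\end{theorem}

The bounds do not depend on $W$. Hence any fixed accuracy is reached in $O(|W|)$ expected steps, whether or not the chain has mixed on the whole window.

\subsection{Estimation of parameters}

Let $d=2$. Consider models $\lambda_\theta$, with $\theta$ in a compact Euclidean set $\Theta$ and true value $\theta_0$, such that the following hold.
\begin{enumerate}[label=(B\arabic*)]
\item Each $\lambda_\theta$ is translation invariant and satisfies \eqref{e:A}, with common $K$ and $R$.
\item For each $\theta$, the map $\theta'\mapsto\lambda_{\theta'}(0|\x)$ is continuous at $\theta$ for almost every $\x\in\nn_{b(0,R)}$.
\item For $\theta\neq\theta_0$,
\[
\iota(\theta):=\int_{\nn_{b(0,R)}}|\lambda_\theta(0|\x)-\lambda_{\theta_0}(0|\x)|\,\lambda_{\theta_0}(\x|\emptyset)\,\de\x>0 .
\]
\end{enumerate}
As usual, we take the infima and minimisers over $\theta$ below to be measurable. For a square $B$, define
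\[
\Loss_B(\theta)=\int_B\zeta_{\theta,B,p}(u|X^T\cap B)^2\,\de u-\frac2p\sum_{v\in X^V\cap B}\zeta_{\theta,B,p}(v|X^T\cap B).
\]
For smooth models its gradient is a multiple of the prediction error with test function $\nabla_\theta\zeta_{\theta,B,p}$.

\begin{theorem}\label{thm:cons}
Assume (B1)--(B3), and let $p\in(0,1)$ and $\delta>0$. For every sufficiently large $\ell$ there is $C'<\infty$ with the following property. Let $W$ be a union of $n$ squares $D_1,\dots,D_n$ of a grid with mesh $\ell$, and let $X$ be Gibbs in $W$ for $\lambda_{\theta_0}$. If $\widehat\theta$ minimises $\sum_i\Loss_{D_i}$ up to an additive error of at most $1$, then
\[
\P(|\widehat\theta-\theta_0|\geq\delta)\leq C'/n .
\]
\end{theorem}

Thus a single split gives a consistent estimator when $\ell$ grows slowly enough with $n$.

\subsection{Specific models}

Conditions (B1)--(B3) allow the interaction radius $r$ to be unknown. Take compact parameter sets with $\beta,r>0$. The conditions then hold for the hard-core model $(\beta,r)$, and for the Strauss model $(\beta,\gamma,r)$ with $\gamma_0<1$. They also hold for the Geyer saturation model $(\beta,\gamma,r,s)$ with $\gamma>0$, $s\geq1$ and $\gamma_0\neq1$; this model has range $2r$ and is locally stable \citep{geyer}. To check (B3), note that the empty configuration determines $\beta$, and one-point configurations determine $\gamma$ and $r$. In the Geyer model, a large tight cluster around the origin gives $\lambda=\beta\gamma^s$, which determines $s$.

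The weights cannot simply be replaced by $p$. For a stationary ergodic hard-core process with known $r$, the same loss with $V\equiv p$ gives an estimator of $\beta$ which tends to
\[
\beta_0\,\frac{\P(X\cap b(0,r)=\emptyset)}{\P(X^T\cap b(0,r)=\emptyset)}<\beta_0 .
\]

\section{Discussion}\label{s:disc}

With the exact weights, PPL contains both pseudolikelihood and maximum likelihood. For locally stable finite-range models in the plane, strong interaction does not prevent the resulting predictor from being approximated locally.

Our bounds are uniform over all models with given $K$ and $R$, but they decay very slowly, and they are not practical rules for choosing a block size or a run length. We do not know the best rate in Theorem \ref{thm:main}. Its bounds are also spatial averages, so they allow a boundary condition to affect a small fraction of the window. Theorem \ref{thm:cons} makes no claim about efficiency.

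Planarity is used in one place. In a cube of side $\ell$, the retention probability can be changed by order $\ell^{-d/2}$ at a bounded cost in likelihood ratio. Theorem \ref{thm:avg} needs an interval of retention probabilities whose length is a large multiple of $\ell^{-1}$. The two scales match when $d=2$. For non-attractive models with $d\geq3$ we have not decided whether exceptional values of $p$ exist. The prediction of \citet{cb} suggests that they can.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

Given $X\setminus B=\omega$ and the marks outside $B$, the pair $(X^T\cap B,X^V\cap B)$ has density
\begin{equation}\label{e:joint}
q^{\#\y}\lambda(\y|\omega)\;p^{\#\z}\lambda(\z|\y\cup\omega)\big/Z_{B,1}(\omega)
\end{equation}
with respect to $\de\y\,\de\z$. Conditioning on $\y$ gives (i). Integrating out $\z$ and using \eqref{e:zeta} gives (ii).

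For (iii), the marginal of $\pi_{B,p}(\cdot|\y)$ on $B^\circ$ has density proportional to
\[
p^{\#\z}\lambda(\z|\y)\,Z_{\partial B,p}(\y\cup\z).
\]
For $\z\subseteq B^\circ$ we have $\lambda(\z|\y)=\lambda(\z|\y')$, and the last factor lies in $[1,\e^{K|\partial B|}]$. So the unnormalised densities, and hence also their integrals, are within a factor $\e^{K|\partial B|}$ of each other. \qed

\subsection{Proof of Theorem \ref{thm:ML}}

For $\y\subseteq\x$, put $G_p(\y)=\log\{\lambda(\y|\emptyset)Z_{W,p}(\y)\}$, which is finite because $f(\x)>0$. By \eqref{e:zeta} and termwise differentiation of the power series $Z_{W,p}$,
\[
G_p(\y\cup v)-G_p(\y)=\log\zeta_{W,p}(v|\y),
\qquad
\partial_pG_p(\y)=\int_W\zeta_{W,p}(u|\y)\,\de u .
\]
Let $\Phi(p)=\E_pG_p(\x^T)$. Differentiate $G_p$, and also the probability $1-p$ with which each $v\in\x$ belongs to $\x^T$. This gives
\[
\Phi'(p)=\E_p\int_W\zeta_{W,p}(u|\x^T)\,\de u-\sum_{v\in\x}\E_p\log\zeta_{W,p}(v|\x^T\setminus\{v\}) .
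\]
The event $\{v\in\x^V\}$ has probability $p$ and is independent of $\x^T\setminus\{v\}$, so $\Phi'(p)=-\mathcal S_p(\x)$. Since $\Phi(0)=\log\lambda(\x|\emptyset)$ and $\Phi(1)=\log Z_{W,1}(\emptyset)$, the identity follows. The displayed formula for $\Phi'$ is continuous at $p=0$, where $\zeta_{W,0}=\lambda$. This gives the pseudolikelihood limit.

In an exponential family, $\lambda_\theta$ and $Z_{\theta,W,p}$ are smooth, convex and bounded in $\theta$. Their gradients are therefore locally bounded, uniformly in the other arguments. Also $Z_{\theta,W,p}\geq1$, and the logarithms involve only finitely many pairs $(v,\y)$. We may thus differentiate under the integrals, and $\nabla_\theta\mathcal S_p=\E_p\I_p^{h_p}$. \qed

\subsection{Proof of Theorem \ref{thm:avg}}

Condition on $X\setminus B=\omega$, and let $f_\omega$ be the density of $X\cap B$. Define a second model on $B$ by $\lambda^\circ(u|\x)=\lambda(u|\x\cap B^\circ)$ for $u\in B^\circ$ and $\lambda^\circ(u|\x)=K$ for $u\in\partial B$. Its predictive intensity is $\zeta_p^\circ$, and its density is
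\[
f^\circ(\x)=\frac{\lambda(\x\cap B^\circ|\emptyset)\,K^{\#(\x\cap\partial B)}}{Z_{B^\circ,1}(\emptyset)\,\e^{K|\partial B|}} .
\]
Inserting the points in $B^\circ$ first shows that the numerator is at least $\lambda(\x|\omega)$. Moreover, $Z_{B,1}(\omega)\geq Z_{B^\circ,1}(\emptyset)$. Hence $f_\omega\leq\e^{K|\partial B|}f^\circ$.

Apply Theorem \ref{thm:ML} to the models $\lambda(\cdot|\cdot\cup\,\omega)$ and $\lambda^\circ$, and take expectations. Given the training set, $X^V$ has intensity $p\zeta_p^B$ in $B$. Therefore
\[
K|\partial B|\geq\E\log\frac{f_\omega}{f^\circ}(X\cap B)
=\int_0^1\!\int_B\E\Big[\zeta_p^B\log\frac{\zeta_p^B}{\zeta_p^\circ}-\zeta_p^B+\zeta_p^\circ\Big](u)\,\de u\,\de p .
\]
The interchanges are valid because $\log\zeta_p^\circ\leq\log K$ and $a\log a$ is bounded on $[0,K]$. For $a,c\in[0,K]$, Taylor's formula gives $a\log(a/c)-a+c\geq(a-c)^2/(2K)$. The result follows from $|\partial B|/|B|\leq2dR/\ell$. \qed

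\subsection{Proof of Theorem \ref{thm:main}}

The central step constructs a single predictor that works for every boundary condition.

\begin{lemma}\label{lem:key}
Let $d=2$ and $p\in(0,1)$, and let $B$ be a square of side $\ell\geq3$. There is a measurable $\zeta^*_B:B\times\nn_B\to[0,K]$ such that every $X$ which is Gibbs in $B$ satisfies
\[
\E\|\zeta_p^B-\zeta_B^*(\cdot|X^T\cap B)\|_B^2\leq C\eps(\ell).
\]
\end{lemma}

\begin{proof}
The left side is at most $K^2$, so we may assume that $\ell$ is large. Put
\[
M=\big(\tfrac12\log\log\ell\big)^{1/2},\qquad \nu=\lceil M^2\rceil,\qquad
J=\Big\lfloor\frac{\log\ell}{2\log\nu}\Big\rfloor,
\]
and, for $0\leq j\leq J$,
\[
\ell_j=\ell\nu^{j-J},\qquad h_j=\frac{M}{\ell_j}\sqrt{\frac{pq}{K}} .
\]
Then $\ell_j\geq\sqrt\ell$, and we may assume $\nu\geq\max\{2,M\}$, $J\geq1$ and $h_j<q$. The partitions of $B$ into squares of side $\ell_j$ are nested. Let $D_j(u)$ be the square of side $\ell_j$ containing $u$.

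Write $\E_t$ for expectation when $X$ is split with retention probability $t$. The risk of a predictor $g$ is $r_t(g)=\E_t\|\lambda(\cdot|X)-g\|_B^2$.

\medskip\noindent\emph{Step 1: most scales add little information.}
Let
\[
g_j(u)=\zeta_{D_j(u),p}(u|Y_{D_j(u)}).
\]
The parameter $p$ in this formula stays fixed, even under $\E_t$. Note that $g_j(u)$ depends only on $X$ and on the marks in $D_j(u)$. Under $\E_p$, it is the conditional expectation of $\lambda(u|X)$ given $\F_{D_j(u)}$, and these $\sigma$-algebras decrease with $j$. Hence $\eta_j=\E_p\|g_j-g_{j-1}\|_B^2$ satisfies
\begin{equation}\label{e:eta}
r_p(g_j)=r_p(g_{j-1})+\eta_j,\qquad\sum_{j=1}^J\eta_j\leq K^2 .
\end{equation}

\noindent\emph{Step 2: changing the retention probability.}
Let $j\geq1$ and $t\in[p,p+h_j]$. For a square $D\subseteq B$, let $\Lambda_D$ be the likelihood ratio of $t$ against $p$ for the marks in $D$, given $X$. By \eqref{e:mom},
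\[
\E_p\Lambda_D^2=\E\Big(1+\frac{(t-p)^2}{pq}\Big)^{\#(X\cap D)}\leq\exp(M^2|D|/\ell_j^2).
\]
Since $d=2$, this is at most $\e^{M^2}$ for $D=D_j(u)$. For $D=D_{j-1}(u)$ it gives
\[
\E_p|\Lambda_D-1|\leq(\e^{M^2/\nu^2}-1)^{1/2}\leq2M/\nu .
\]
We use the first bound, with the Cauchy-Schwarz inequality, for $|g_j-g_{j-1}|$, and the second for $(\lambda-g_{j-1})^2$. Together with $r_p(g_{j-1})\leq r_p(g_J)$, they yield
\begin{align}
r_t(g_j)&\leq r_t(g_{j-1})+\frac{2K}{|B|}\int_B\E_t|g_j(u)-g_{j-1}(u)|\,\de u\notag\\
&\leq r_p(g_J)+2K^2M/\nu+2K\e^{M^2/2}\sqrt{\eta_j}.\label{e:step2}
\end{align}

\noindent\emph{Step 3: removing the boundary.}
Let $\psi_{j,t}(u)$ be the predictor $\zeta_t^\circ(u)$ of the square $D_j(u)$. It uses only $X^T\cap B$. Both $\psi_{j,t}(u)$ and $g_j(u)$ are $\F_{D_j(u)}$-measurable, and under $\E_t$ the best such predictor is $\zeta_t^{D_j(u)}(u)$. By orthogonality,
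\[
r_t(\psi_{j,t})\leq r_t(g_j)+\E_t\|\zeta_t^{D_j(\cdot)}-\psi_{j,t}\|_B^2 .
\]
By Theorem \ref{thm:avg}, applied to each square of side $\ell_j$, the average of the last term over $t\in[p,p+h_j]$ is at most
\begin{equation}\label{e:step3}
\frac{8K^2R}{\ell_jh_j}=\frac CM .
\end{equation}

\noindent\emph{Step 4: the predictor.}
Choose $j$ uniformly in $\{1,\dots,J\}$, and then $t$ uniformly in $[p,p+h_j]$. Delete each point of $X^T$ independently with probability $(t-p)/q$. The result is a training set for retention probability $t$, and we apply $\psi_{j,t}$ to it. Let $\zeta_B^*$ be the mean of the outcome over this extra randomness. It is a function of $X^T\cap B$, and its definition does not involve the law of $X\setminus B$.

By \eqref{e:eta}, $J^{-1}\sum_j\sqrt{\eta_j}\leq K/\sqrt J$. Jensen's inequality, \eqref{e:step2} and \eqref{e:step3} therefore give
\[
r_p(\zeta_B^*)-r_p(g_J)\leq C\Big(\frac1M+\frac M\nu+\frac{\e^{M^2/2}}{\sqrt J}\Big)\leq C\eps(\ell),
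\]
since $\e^{M^2/2}=(\log\ell)^{1/4}$. Finally $g_J=\zeta_p^B$, so by orthogonality the left side equals $\E\|\zeta_p^B-\zeta_B^*\|_B^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We may assume that $\ell$ is large. Place squares $D_1,\dots,D_m$ of side $\ell$ in $(W^\circ)^\circ$, at mutual distances greater than $R$. As $\ell\leq\sqrt L$, this can be done so that their union $U$ satisfies $|W\setminus U|\leq C|W|/\ell$. For $u\in D_i$, write
\[
\zeta^*(u)=\zeta^*_{D_i}(u|X^T\cap D_i),\qquad
k(u,\z)=\zeta_{D_i,p}\big(u\,\big|\,X^T\cup(\z\setminus D_i)\big).
\]
Both $k(u,\z)$ and $\lambda(u|X^T\cup\z)$ depend on $\z$ only through $\z\cap W^\circ$. On $U$ we have $\zeta^Q-\zeta^*=A_1+A_2$, where
\[
A_1(u)=\int\{\lambda(u|X^T\cup\z)-k(u,\z)\}\,Q(\de\z),\qquad
A_2(u)=\int\{k(u,\z)-\zeta^*(u)\}\,Q(\de\z).
\]
Put $H=\KL(Q|\Pi)$. We bound both terms with the entropy inequality
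\[
\int F\,\de Q\leq H+\log\int\e^F\,\de\Pi .
\]

For $A_1$, fix $X^T$ and $Q$, and let
\[
\Gamma(\z)=\sum_i\int_{D_i}\operatorname{sign}(A_1(u))\{\lambda(u|X^T\cup\z)-k(u,\z)\}\,\de u .
\]
By Lemma \ref{lem:basic}(i) and the finite range, under $\Pi$ and given $\z\setminus U$, the summands are independent, centred and bounded by $K\ell^2$. Hoeffding's lemma gives $\log\int\e^{a\Gamma}\de\Pi\leq a^2K^2\ell^2|W|/2$. Optimising over $a>0$, we obtain
\begin{equation}\label{e:A1}
\int_UA_1^2\,\de u\leq K\int\Gamma\,\de Q\leq K^2\ell\sqrt{2H|W|}.
\end{equation}

For $A_2$, let
\[
\Delta(\z)=\sum_i\frac1{K^2\ell^2}\int_{D_i}\{k(u,\z)-\zeta^*(u)\}^2\,\de u,
\qquad G=\log\E[\e^{\Delta(X^V)}\mid X^T].
\]
Jensen's inequality and the entropy inequality give
\begin{equation}\label{e:A2}
\int_UA_2^2\,\de u\leq K^2\ell^2(H+G).
\end{equation}
To bound $\E G$, we condition on $X\setminus U$ instead of $X^T$. The summands of $\Delta(X^V)$ are then independent and lie in $[0,1]$. Since Lemma \ref{lem:key} holds for every boundary condition, each has conditional mean at most $C\eps(\ell)$. Using $\e^x\leq1+2x$ on $[0,1]$, we get
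\[
\E G\leq\log\E\e^{\Delta(X^V)}\leq Cm\eps(\ell)\leq C\eps(\ell)|W|/\ell^2 .
\]

The bounds \eqref{e:A1} and \eqref{e:A2} also apply to $Q=\Pi$, for which $H=0$ and $\zeta^Q=\zeta_p$ on $U$. Hence, for every $Q$,
\[
\|\zeta^Q-\zeta_p\|_W^2\leq C\Big(\frac1\ell+\frac{\ell^2G}{|W|}\Big)+C\Big(\ell\sqrt{\frac H{|W|}}+\frac{\ell^2H}{|W|}\Big).
\]
Take $\Xi$ to be the first term. If $\ell^2H\leq|W|$, the last fraction is at most the square root term. Otherwise the claim is trivial, because the left side is at most $K^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $Q_\omega$ be the marginal on $W^\circ$ of $\pi_{W,p}(\cdot|(X^T\cap W)\cup\omega)$. By Lemma \ref{lem:basic}(i), $\Pi$ is a mixture of such laws. Lemma \ref{lem:basic}(iii) then gives, in any dimension,
\begin{equation}\label{e:dom}
Q_\omega\leq\e^{2K|\partial W|}\,\Pi\qquad\text{for all }\omega .
\end{equation}
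Thus $\KL(Q_\omega|\Pi)/|W|\leq C/L$. Also $\zeta_p^\omega=\zeta^{Q_\omega}$ on $(W^\circ)^\circ$. For large $L$, apply (b) with $\ell=L^{1/4}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:par}}

Fix $\y=(X^T\cap W)\cup\omega$ and write $\pi_\theta=\pi_{\theta,W,p}(\cdot|\y)$. The function $\Psi(\theta)=\log Z_{\theta,W,p}(\y)$ is convex, with values in $[0,K|W|]$. So its gradient is at most $C|W|$ on a fixed ball around $\theta_0$, and
\[
\KL(\pi_\theta|\pi_{\theta_0})=(\theta-\theta_0)\cdot\nabla\Psi(\theta)-\Psi(\theta)+\Psi(\theta_0)\leq C\delta|W| .
\]
By \eqref{e:dom}, the marginal $Q$ of $\pi_\theta$ on $W^\circ$ satisfies $\KL(Q|\Pi)\leq C(\delta+1/L)|W|$. Convexity and boundedness also give $|\lambda_\theta-\lambda_{\theta_0}|\leq C\delta$, so $|\zeta^\omega_{\theta,p}-\zeta^Q|\leq C\delta$ on $(W^\circ)^\circ$. We may assume that $\min\{L,1/\delta\}$ is large, and apply Theorem \ref{thm:main}(b) with $\ell=\min\{L,1/\delta\}^{1/4}$. \qed

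\subsection{Proof of Corollary \ref{cor:tail}}

We first pass from intensities to laws. For a function $F$ on $\nn_D$, with $D\subseteq B$, put $\widehat F(\w)=\sum_{\w'\subseteq\w}(-1)^{\#(\w\setminus\w')}F(\w')$. Then $F(\z)=\sum_{\w\subseteq\z}\widehat F(\w)$. If $|F(\z)|\leq c(1+\#\z)$, then $|\widehat F(\w)|\leq c\,4^{\#\w}$ and
\begin{equation}\label{e:mob}
\int F(\z\cap D)\,\pi_{B,p}(\de\z|\y)=\int_{\nn_D}\widehat F(\w)\,p^{\#\w}\zeta_{B,p}(\w|\y)\,\de\w .
\end{equation}

\begin{lemma}\label{lem:law}
Let $X$ be Gibbs in $B$, let $D\subseteq B$, and let $g:B\times\nn_B\to[0,K]$ be measurable. For $\w=(w_1,\dots,w_k)$, put $g(\w|\y)=\prod_jg(w_j|\y\cup\{w_1,\dots,w_{j-1}\})$. Then
\[
\E\sum_{k\geq1}\frac{4^k}{k!}\int_{D^k}|\zeta_{B,p}(\w|Y_B)-g(\w|X^T\cap B)|\,\de w_1\cdots\de w_k
\leq C_D\big(\E\|\zeta_p^B-g(\cdot|X^T\cap B)\|_D^2\big)^{1/2},
\]
where $C_D$ depends only on $K$, $p$ and $|D|$.
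\end{lemma}

\begin{proof}
Condition on $X\setminus B=\omega$. Put $T=X^T\cap B$, $N=\#(T\cap D)$ and
\[
\varrho(\y)=\int_D|\zeta_{B,p}(u|\y\cup\omega)-g(u|\y)|\,\de u .
\]
By telescoping the two products, the integral over $D^k$ is at most
\[
\sum_{i=0}^{k-1}(K|D|)^{k-1-i}\int_{D^i}\zeta_{B,p}(\w|Y_B)\,\varrho(T\cup\w)\,\de w_1\cdots\de w_i .
\]
By Lemma \ref{lem:basic}(ii) and the iterated GNZ formula, the integral over $D^i$ has expectation $q^{-i}\,i!\,\E[\binom Ni\varrho(T)]$. Since $k!\geq i!\,(k-1-i)!$, the left side in the lemma is at most $4\e^{4K|D|}\E[(1+4/q)^N\varrho(T)]$. Now use the Cauchy-Schwarz inequality and \eqref{e:mom}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Let $\bar\zeta_p^n(u)=\E[\lambda(u|X)\mid X^T\cap B_n]$. By martingale convergence,
\[
\E\bar\zeta_p^n(u)^2\uparrow\phi^-(p):=\E\zeta_p(0)^2,
\qquad
\E\zeta_p^{B_n}(u)^2\downarrow\phi^+(p)\geq\phi^-(p).
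\]
By stationarity the limits do not depend on $u$, and $\phi^+(p)-\phi^-(p)\leq\E\|\zeta_p^B-\zeta_p\|_B^2$ for every cube $B$.

If $d=2$, Lemma \ref{lem:key} and \eqref{e:pyth} give $\phi^+=\phi^-$ on $(0,1)$. In general, Theorem \ref{thm:avg} gives equality almost everywhere. Both functions are non-increasing in $p$, since a training set for a larger $p$ can be obtained by further thinning. They therefore agree outside a countable set.

Suppose that $\phi^+(p)=\phi^-(p)$. Then $\E\|\zeta_p^{B_n}-\bar\zeta_p^n\|_D^2\to0$ for each cube $D$. Let $F$ be bounded. By Lemma \ref{lem:law} and \eqref{e:mob}, the $L^1$ distance from $\E[F(X^V\cap D)\mid\F_{B_n}]$ to a function of $X^T$ tends to zero. So, with $\F_\infty=\bigcap_n\F_{B_n}$, the limit $\E[F(X^V\cap D)\mid\F_\infty]$ is a function of $X^T$. This means that $X^V$ and $\F_\infty$ are conditionally independent given $X^T$. Since $\F_\infty\subseteq\sigma(X^T,X^V)$, we obtain \eqref{e:tail}.

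Finally, the joint law of $X$ and the marks in $B_n$ is continuous in $p$ in total variation. The minimal mean square error for predicting the bounded variable $\lambda(0|X)$ is then continuous as well, both from $X^T\cap B_n$ and from $Y_{B_n}$. Hence $\E\bar\zeta_p^n(0)^2$ and $\E\zeta_p^{B_n}(0)^2$ are continuous in $p$. It follows that $\phi^-$ is lower semicontinuous and $\phi^+$ is upper semicontinuous. For $d=2$ they coincide, and so are continuous.
\end{proof}

\subsection{Proof of Proposition \ref{prop:attr}}

We use the comparison theorem of \citet{gk}: two finite Gibbs laws are stochastically ordered if their conditional intensities satisfy $\lambda_1(u|\z)\leq\lambda_2(u|\z')$ whenever $\z\subseteq\z'$. It gives $\zeta_p^\omega\geq\zeta_p^\emptyset$ for all $\omega$, where $\zeta_p^\emptyset$ corresponds to $\omega=\emptyset$.

Put $S(\z)=q\#(\z\cap W^\circ)-p\#(X^T\cap W^\circ)$. Given $X$, the variable $S(X^V)$ is a centred binomial variable. By Hoeffding's lemma and \eqref{e:mom}, $\E\e^{aS(X^V)}\leq\e^{a^2K|W|}$ for $|a|\leq1$. By Jensen's inequality and \eqref{e:dom},
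\[
a\int S\,\de Q_\omega\leq2K|\partial W|+\log\E[\e^{aS(X^V)}\mid X^T].
\]
Use this with $a=L^{-1/2}$ for $\omega$, and with $a=-L^{-1/2}$ for the empty boundary condition. Adding the two inequalities gives
\[
pq\,\E\sup_\omega\int_{W^\circ}(\zeta_p^\omega-\zeta_p^\emptyset)\,\de u\leq C|W|L^{-1/2}.
\]
The integrand lies in $[0,K]$, and $|\partial W|\leq C|W|/L$. Hence $\E\sup_\omega\|\zeta_p^\omega-\zeta_p^\emptyset\|_W^2\leq CL^{-1/2}$. The claim follows because $\zeta_p$ is a mixture of the $\zeta_p^\omega$. \qed

\subsection{Proof of Theorem \ref{thm:BD}}

We first prove a Poincar\'e inequality for $\pi=\pi_{D,p}(\cdot|\y)$, namely
\begin{equation}\label{e:poin}
\Var_\pi F\leq\e^{K|D|}\int\!\!\int_D\{F(\z\cup u)-F(\z)\}^2\,p\lambda(u|\y\cup\z)\,\de u\,\pi(\de\z).
\end{equation}
Bound the variance by $\int(F-F(\emptyset))^2\,\de\pi$. For $\z=\{z_1,\dots,z_k\}$, write $F(\z)-F(\emptyset)$ as a sum of $k$ one-point increments. Its square is at most $k$ times the sum of their squares. In the $j$th term, integrating out $z_{j+1},\dots,z_k$ gives a factor of at most $(K|D|)^{k-j}$. Since $k/k!\leq1/\{(j-1)!\,(k-j)!\}$, summing over $k$ and $j$ gives \eqref{e:poin}.

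Partition $W$ into congruent cubes with side in $[\ell,2\ell]$. If $W$ has side less than $\ell$, take $W$ itself as the only cube. Fix $X^T$, a cube $D$ of the partition and $u\in D$. Write $\lambda(u|X^T\cup\z)-\zeta_p(u)=F_1(\z)+F_2(\z)$, where
\[
F_2(\z)=\zeta_{D,p}\big(u\,\big|\,X^T\cup(\z\setminus D)\big)-\zeta_p(u).
\]
Under $\pi_{W,p}(\cdot|X^T)$, the function $F_1$ has mean zero given $\z\setminus D$, and $|F_1|\leq K$. The Dirichlet form $\mathcal E$ of $(N_r)$ is the double integral in \eqref{e:poin} with $D=W$ and $\y=X^T$. So \eqref{e:poin} gives $\langle F_1,F\rangle^2\leq K^2\e^{K|D|}\mathcal E(F)$ for all $F$. By reversibility and the spectral theorem, as in \citet{kv},
\[
\E\Big[\Big(\frac1s\int_0^sF_1(N_r)\,\de r\Big)^2\Bigm|X^T\Big]
\leq\frac2s\sup_F\{2\langle F_1,F\rangle-\mathcal E(F)\}\leq\frac{2K^2\e^{K|D|}}s .
\]
By stationarity and Jensen's inequality, the time average of $F_2(N_r)$ has second moment at most $\E(\zeta_p^D(u)-\zeta_p(u))^2$. This vanishes if $D=W$. Therefore
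\[
\E\|\widehat\zeta_{p,s}-\zeta_p\|_W^2\leq\frac{4K^2\e^{K(2\ell)^d}}s+2\sum_D\frac{|D|}{|W|}\E\|\zeta_p^D-\zeta_p\|_D^2 .
\]
We may assume that $s$ is large. Choose $\ell$ so that $K(2\ell)^d=\frac12\log s$. The two claims now follow from \eqref{e:pyth}, together with Lemma \ref{lem:key} and Theorem \ref{thm:avg} respectively. \qed

\subsection{Proof of Theorem \ref{thm:cons}}

Let $B$ be a square of the grid, and condition on $X\setminus B$. All bounds below are uniform in this boundary condition. Write $g_\theta=\zeta_{\theta,B,p}(\cdot|X^T\cap B)$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{e:contrast}
\E[\Loss_B(\theta)-\Loss_B(\theta_0)]=|B|\big(\E\|g_\theta-\zeta_p^B\|_B^2-\E\|g_{\theta_0}-\zeta_p^B\|_B^2\big).
\end{equation}
The last expectation is at most $C\eps(\ell)$, by Theorem \ref{thm:main}(a) and the triangle inequality.

We next bound the other expectation from below. Let $D_0$ be a unit square whose $2R$-neighbourhood lies in $B$, and let $D$ be its $R$-neighbourhood. Put $\sigma=\operatorname{sign}(\lambda_{\theta_0}-\lambda_\theta)$ and
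\[
F(\z)=\sum_{v\in\z\cap D_0}\sigma(v|X^T\cup\z\setminus\{v\})-p\int_{D_0}(\sigma\lambda_\theta)(u|X^T\cup\z)\,\de u .
\]
This depends on $\z$ only through $\z\cap D$, and $|F(\z)|\leq\#\z+K$. By the GNZ formula, $F$ has mean zero under $\pi_{\theta,B,p}(\cdot|X^T\cap B)$, whereas
\[
\E F(X^V)=p\int_{D_0}\E|\lambda_{\theta_0}(u|X)-\lambda_\theta(u|X)|\,\de u\geq p\,\e^{-K|b(0,2R)|}\iota(\theta).
\]
The inequality comes from restricting to the event that $b(u,2R)\setminus b(u,R)$ contains no point of $X$. By \eqref{e:mob} and Lemma \ref{lem:law}, the difference between the two means is at most $C(\E\|g_\theta-\zeta_p^B\|_D^2)^{1/2}$. For large $\ell$ we can choose at least $|B|/2$ disjoint squares $D_0$, and their neighbourhoods $D$ have bounded overlap. Squaring and summing gives
\[
\E\|g_\theta-\zeta_p^B\|_B^2\geq\iota(\theta)^2/C .
\]
By (B2) and dominated convergence, $\iota$ is continuous. By (B3), it is therefore bounded away from zero on $\Theta_\delta=\{\theta\in\Theta:|\theta-\theta_0|\geq\delta\}$. So for every large $\ell$, the quantity \eqref{e:contrast} is at least some $a>0$ on $\Theta_\delta$. Fix such an $\ell$.

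The rest is the compactness argument of \citet{wald}. Fix $\theta\in\Theta_\delta$. By (B2) and dominated convergence, $\Loss_B$ is continuous at $\theta$ for almost every value $(\y,\z)$ of $(X^T\cap B,X^V\cap B)$. It is bounded by a multiple of $1+\#\z$, and the density \eqref{e:joint} is at most $K^{\#\y+\#\z}$. Hence $\theta$ has a neighbourhood $O$ such that the variables
\[
U_i=\inf_{\theta'\in O}\Loss_{D_i}(\theta')-\Loss_{D_i}(\theta_0)
\]
satisfy $\E[U_i\mid X\setminus D_i]\geq a/2$. By (B1), the same $O$ works for every square of the grid.

By \eqref{e:mom}, the variables $U_i-\E[U_i\mid X\setminus D_i]$ have bounded variances. The $i$th one is centred given the marked pattern outside $D_i$, and depends only on the marked pattern within distance $R$ of $D_i$. For $\ell>R$, those belonging to non-adjacent squares are therefore uncorrelated. Chebyshev's inequality gives $\P(\sum_iU_i\leq1)\leq C'/n$. Finitely many neighbourhoods $O$ cover $\Theta_\delta$, and $\widehat\theta\in O$ implies $\sum_iU_i\leq1$. \qed

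\end{document}
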